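# No-Regret Monetization in Multi-Provider Ecosystems: A Tight Polylogarithmic Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile users buy interdependent services, such as data, edge computing and content, from separately owned providers. Wang, Gao, Wang and Luo showed how one such provider can compete with its best fixed price in hindsight. We ask how much an ecosystem can earn when *every* provider must meet this benchmark. We consider a stationary market without capacity limits, with any number of providers and with quasi-linear users who each deal with at most $k$ of them. Valuations may mix substitutes and complements arbitrarily, and the permitted tariffs include unit prices and metered three-part tariffs. Let $H$ be the ratio of a natural bound on total payments to the optimal social welfare. We give a joint pricing policy, based on shared revenue observations, under which every provider has vanishing regret and total revenue is an $\Omega_k(1/\log^{2k-1}H)$ fraction of the optimal welfare. The exponent $2k-1$ is optimal for every $k\ge2$, even against the revenue of an integrated operator. In contrast, all Nash and correlated equilibria can lose a factor polynomial in $H$. The guarantee concerns the best no-regret outcome, not every such outcome.

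## 1 Introduction

### 1.1 Background and Motivation

A Mobile User (MU) who runs a computation-intensive application may pay an Internet Service Provider (ISP), an Edge Service Provider (ESP) and a Content Provider (CP). Each provider's tariff changes the demand faced by the others.

Wang *et al.* [1] modeled this ecosystem and gave the ESP a policy that competes with its best fixed price in hindsight. With the ISP's tariff held fixed, their simulations show that edge service benefits all parties. They left open how different business models compare, for instance a third-party ESP and an ISP that owns the edge servers.

Once all providers set prices, separate ownership can be very costly. Sellers of complements ignore the harm that a high price does to their partners [2], and even the best pure Nash equilibrium can lose a polynomial factor [3]. However, the benchmark of [1] does not require equilibrium play in each period. It only compares long-run revenue with that of a fixed price. This leads to our first question.

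**Question 1.** *How much of the ecosystem's value can the providers earn if none of them may regret its pricing?*

Providers rarely know the MUs' valuations, so we also ask the following.

**Question 2.** *Can they reach this level by observing revenues alone?*

Finally, we return to the comparison of business models.

**Question 3.** *In the worst case, how much more can an integrated operator earn?*

### 1.2 Main Results and Key Contributions

We study a market that repeats every month, has no production costs or capacity limits, and in which each MU deals with at most $k$ providers. The tariff classes satisfy Assumptions 1 and 2 below. The scale parameter $H$ is defined in (2), and asymptotic statements refer to fixed $k$ and large $H$.

- *A Guarantee for Arbitrary Valuations:* Some no-regret outcome earns an $\Omega_k(1/\log^{2k-1}H)$ fraction of the optimal welfare as revenue (Theorem 1). The numbers of providers and MUs matter only through $H$.
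- *A Policy without Valuation Information:* A joint policy attains this guarantee. It needs only scale bounds and the revenues that the providers observe and share.
- *A Matching Lower Bound:* For each $k\ge2$, there are markets in which an integrated operator's revenue is $\Omega_k(\log^{2k-1}H)$ times the welfare of every no-regret outcome (Theorem 2).
- *A Separation from Equilibrium Pricing:* For $k\ge2$ and any $\epsilon>0$, all correlated equilibria can lose a factor $\Omega(H^{k-1-\epsilon})$ (Proposition 1).

Thus the *price of stability* of no-regret pricing, meaning the worst-case loss at the best no-regret outcome, is $\Theta_k(\log^{2k-1}H)$.

Section 2 reviews related work, and Section 3 gives the model. Section 4 analyzes the off-line problem, and Section 5 presents the policy. Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendices.

## 2 Literature Review

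### 2.1 Pricing by Interdependent Providers

A single seller with unlimited supply can earn a logarithmic fraction of the optimal welfare from buyers with general valuations (Balcan *et al.* [4]). For two sellers of perfect complements, Babaioff *et al.* [3] showed that the best pure equilibrium can lose a factor of order $\sqrt D$, and no more. Here $D$ is the ratio of the largest to the smallest positive demand. Equilibrium losses have also been studied in networks [5], [6] and under diagonal dominance of demand [7].

### 2.2 No-Regret Pricing

No-regret play corresponds to coarse correlated equilibrium [8]. Nadav and Piliouras [9] showed that it can sustain positive profits in Bertrand competition. Feldman *et al.* [10] proved that $k$ symmetric first-price bidders can keep at most a fraction $k/e^{k-1}$ of the value, and that this is tight. Maiti *et al.* [11] treated Bertrand competition with general demand curves, where the sustainable profit also decays exponentially in the number of sellers. Nisan and Zerah [12] exhibited coarse correlated equilibria with arbitrarily high prices in a duopoly.

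These results concern particular demand structures with substitute goods. To our knowledge, no polylogarithmic guarantee was known for general valuations, even with two providers and unit prices.

We borrow three tools. Testing dual multipliers against their own product distribution comes from existence proofs for correlated equilibria [13], [14]. Our multiplier update combines regret matching [15] with drift-plus-penalty [16]. Lemma 1 uses the discounting argument attributed to Nisan (see [17]). That suitably designed no-regret learners can be steered to a chosen coarse correlated equilibrium is also known [18]. The main new ingredients are Lemma 2 and the construction behind Theorem 2.

## 3 System Model

There is a finite set $\mathcal M$ of providers and a set $\mathcal N$ of $N$ MUs. The same market operates in months $t=1,2,\dots$

### 3.1 Service Models

Provider $i$ offers a set $Z_i$ of service bundles, including a null bundle $0$. A *tariff* is a function $\tau_i:Z_i\to[0,\infty)$ with $\tau_i(0)=0$. Each month the provider posts one tariff from a class $\mathcal C_i$. Tariffs are compared pointwise.

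**Assumption 1.** For each $i$, either $Z_i$ is finite (usage is metered in whole units), or $Z_i=[0,\bar z_i]$ and $\mathcal C_i$ consists of the unit-price tariffs $z\mapsto pz$ with $p\ge0$.

### 3.2 MU Model

MU $n$ deals with a set $\mathcal M_n$ of at most $k$ providers. Its valuation $v_n:\prod_{i\in\mathcal M_n}Z_i\to\mathbb R$ is any continuous function with $v_n(0)=0$. Under the tariff profile $\tau$, its payoff is

$$S_n(\tau)=\max_z\Big[v_n(z)-\sum_{i\in\mathcal M_n}\tau_i(z_i)\Big].\tag{1}$$

Ties are broken by an arbitrary fixed rule that depends only on the tariffs of $\mathcal M_n$. Taking $k=|\mathcal M|$ lets every MU deal with every provider.

**Assumption 2.** Each $\mathcal C_i$ contains a *blocking tariff* $b_i$, which satisfies $v_n(z)-v_n(0,z_{-i})\le b_i(z_i)$ for all $z$ and all MUs $n$ of provider $i$. Moreover, $x\tau_i+yb_i\in\mathcal C_i$ whenever $\tau_i\in\mathcal C_i$ and $x,y\ge0$.

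The off-line MU model of [1], with metered usage, is an instance with $k=2$. There $v_n(z_1,z_2)$ is the best satisfaction minus local-execution cost achievable with at most $z_1$ units of data and $z_2$ edge cycles, normalized to vanish at zero.

- The ISP posts three-part tariffs $\Pi+\pi[z_1-Q]^+$ for $z_1>0$. A subscription fee equal to the largest valuation is blocking.
- The ESP posts unit prices. The largest marginal cost of local execution is a blocking price.

### 3.3 Revenues of Providers

Let $V_{n,i}(\tau)$ be the payment of MU $n$ to provider $i$. Write $V_i=\sum_nV_{n,i}$, $V=\sum_iV_i$ and $S=\sum_nS_n$.

The social welfare $S+V$ is at most $W^\star\triangleq S(0)$, which we assume is positive. An integrated operator who sets all tariffs earns $V^\star\triangleq\sup_\tau V(\tau)\le W^\star$. With $\bar b_i=\max b_i$, define

$$B_n=\sum_{i\in\mathcal M_n}\bar b_i,\qquad B=\sum_nB_n,\qquad H=\frac{B}{W^\star}\ge1.\tag{2}$$

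For unit prices, $B$ sums the blocking price times the maximum quantity over all MU–provider pairs.

**Definition 1 (No-Regret Sequence).** A sequence of profiles $\tau^1,\tau^2,\dots$ is *no-regret* if, for every provider $i$,

$$\limsup_{T\to\infty}\ \frac1T\sup_{\sigma\in\mathcal C_i}\sum_{t=1}^T r_{i,\sigma}(\tau^t)\le0,\qquad r_{i,\sigma}(\tau)\triangleq V_i(\sigma,\tau_{-i})-V_i(\tau).$$

## 4 Joint Pricing Problem: Off-line Analysis and Insights

### 4.1 Problem Reformulation

We first reduce the regret constraints to finitely many.

**Lemma 1.** *For each $\varepsilon>0$ there is a finite set $\mathcal K_i\subseteq\mathcal C_i$, depending only on $\mathcal C_i$, $b_i$, $N$ and $\varepsilon$, with the following property. For every $\sigma\in\mathcal C_i$, some $\sigma'\in\mathcal K_i$ satisfies $V_i(\sigma',\tau_{-i})\ge V_i(\sigma,\tau_{-i})-\varepsilon$ for all $\tau_{-i}$.*

Next we choose the tariffs to be posted. For a positive integer $L$, set

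$$q=\frac1{2^{14}k^3L^2},\qquad s=\frac L{L+1},\qquad\delta=2^{-L},\qquad\Gamma=\frac1{q^kL}=(2^{14}k^3)^kL^{2k-1}.$$

Call $L$ *admissible* if $2^L\ge kH/q^k$. Define the finite menus

$$\mathcal G_i^0=\mathcal K_i\cup s\mathcal K_i\cup\{0\}\cup\{2^{-l}b_i:0\le l\le L\},$$

$$\mathcal G_i=\mathcal G_i^0\cup\{2^l(\sigma+\delta b_i):\sigma\in\mathcal G_i^0,\ 1\le l\le L\},\qquad\mathcal G=\prod_i\mathcal G_i .$$

**Problem 1 (Off-Line Joint Pricing).** Maximize $\mathbb E[V(\tau)]$ over distributions on $\mathcal G$, subject to $\mathbb E[r_{i,\sigma}(\tau)]\le0$ for all $i$ and all $\sigma\in\mathcal K_i$.

### 4.2 Shadow Prices of Regret

Attach a shadow price $\lambda_{i,\sigma}\ge0$ to each constraint. The Lagrangian is

$$\mathcal L(\tau,\lambda)=V(\tau)-\sum_i\sum_{\sigma\in\mathcal K_i}\lambda_{i,\sigma}\,r_{i,\sigma}(\tau).$$

**Lemma 2.** *If $L$ is admissible, then $\max_{\tau\in\mathcal G}\mathcal L(\tau,\lambda)\ge W^\star/\Gamma$ for every $\lambda\ge0$.*

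By linear programming duality, Problem 1 therefore has value at least $W^\star/\Gamma$.

To see the idea, view the shadow prices of provider $i$ as a random reference tariff $\xi_i$. If the Lagrangian is small everywhere, the providers cannot do much better than their reference tariffs, in a weighted aggregate sense. Two observations then apply.

- *Reference revenues change slowly.* Suppose a provider's reference revenue fell sharply when some partners doubled their tariffs. Either the MUs were paying those partners a lot, or a discount of about $1/L$ would win the MUs back. The first case consumes MU payoff, and the second makes the Lagrangian large. After $L$ doublings the partners are blocking, and the accumulated error costs one factor $L$.
- *Revenues control welfare.* If a provider earns little at each of the $L$ tariffs $2^{-l}b_i$, its service is worth little to the MUs. This costs another factor $L$.

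An MU's first provider contributes one factor $L$, and each further provider contributes two.

## 5 Providers' Pricing Policy

### 5.1 Policy Description

The policy first measures revenues on the menu. It then raises the shadow price of any tariff that a provider regrets not having used. Let $G=|\mathcal G|$ and $K=\sum_i|\mathcal K_i|$.

> **Algorithm 1: Joint Pricing Policy $\mathcal P(\varepsilon)$**
>
> 1. **Initialize** the sets $\mathcal K_i$ of Lemma 1, an admissible $L$, $\lambda=0$ and $\eta=\varepsilon/(KB^2)$.
> 2. **Explore:** post each profile of $\mathcal G$ for one month, and share the revenues.
> 3. **For** each later month $t$:
>    - **Post** $\tau^t\in\arg\max_{\tau\in\mathcal G}\mathcal L(\tau,\lambda)$.
>    - **Update** $\lambda_{i,\sigma}\leftarrow[\lambda_{i,\sigma}+\eta\,r_{i,\sigma}(\tau^t)]^+$ for all $i$ and $\sigma\in\mathcal K_i$.

Since $\mathcal K_i\subseteq\mathcal G_i$, exploration reveals everything used in Step 3. Besides the tariff classes and blocking tariffs, the policy needs only $k$, $N$, $B$ and an upper bound on $H$.

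### 5.2 Performance Analysis

**Lemma 3.** *Let $0<\varepsilon\le B$. For every $T\ge G$, every provider $i$ and every $\sigma\in\mathcal C_i$, policy $\mathcal P(\varepsilon)$ satisfies*

$$\sum_{t\le T}V(\tau^t)\ge(T-G)\Big(\frac{W^\star}\Gamma-\varepsilon\Big),\qquad\sum_{t\le T}r_{i,\sigma}(\tau^t)\le\varepsilon T+GB+B\sqrt{\frac{3KBT}{\varepsilon}}.$$

Running the policy in phases with decreasing $\varepsilon$ gives our main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and each MU deals with at most $k$ providers. For any admissible $L$, the phased policy produces a no-regret sequence with*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}V(\tau^t)\ \ge\ \frac{W^\star}{(2^{14}k^3)^k\,L^{2k-1}}.$$

*The least admissible $L$ is $O(\log H+k\log 2k)$.*

Welfare is at least revenue, and $V^\star\le W^\star$. So the theorem also bounds the welfare loss and the advantage of integration.

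**Corollary 1.** *Under the same assumptions, consider any number of ISPs and ESPs, with each MU attached to one of each. Some no-regret sequence earns $\Omega(W^\star/\log^3H)$ per month. If each MU also pays one CP, the guarantee is $\Omega(W^\star/\log^5H)$.*

We have not optimized the constants. The exploration length $G$ does not depend on $T$, but it is exponential in the number of providers.

## 6 Limits of Separate Ownership

### 6.1 Tightness of the Exponent

**Theorem 2.** *For each $k\ge2$ there are a constant $C_k$ and markets with arbitrarily large $H$ in which every no-regret sequence satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big[S(\tau^t)+V(\tau^t)\big]\le\frac{C_k\,V^\star}{\log^{2k-1}H}.$$

*These markets satisfy Assumptions 1 and 2. They have $k$ providers posting unit prices and two MUs with concave valuations.*

In the construction, the last provider always prefers the highest viable price. Once it posts that price, so does the provider before it, and so on.

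Theorems 1 and 2 give the same order, $\Theta_k(\log^{2k-1}H)$, whether we measure revenue or welfare, and whether we compare with $W^\star$ or $V^\star$.

### 6.2 Comparison with Equilibrium Pricing

In a *correlated equilibrium*, no provider gains by replacing its price with any function of that price. Pure and mixed Nash equilibria are special cases. The next result extends the polynomial loss found in [3] to this larger class.

**Proposition 1.** *Let $k\ge2$ and $1<a<k$. There are $k$-provider unit-price markets with arbitrarily large $H$ in which every correlated equilibrium has expected welfare $O_{a,k}(V^\star/H^{a-1})$.*

Hence Theorem 1 depends on the benchmark being a fixed tariff.

## 7 Conclusion and Future Work

When each MU deals with at most $k\ge2$ providers, requiring every provider to match its best fixed tariff costs a factor $\Theta_k(\log^{2k-1}H)$ in the worst market of our model. Requiring equilibrium play can cost a polynomial factor. Three questions remain.

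- Our policy is coordinated, and independently run learning algorithms need not find its outcome. How little coordination suffices?
- The guarantee concerns totals. It does not say that every provider or MU gains relative to an equilibrium. When can this be ensured?
- The lower bound uses general concave valuations. Is the exponent smaller for the particular offloading valuations of [1]?

## Appendix A

**Proof of Lemma 2.** We use three consequences of (1).

- **(F1)** An MU can keep its bundle when tariffs change. So for $x_i,y_i\ge0$,
$$S_n\big((x_i\tau_i+y_ib_i)_i\big)\ge S_n(\tau)+\sum_{i\in\mathcal M_n}\big[(1-x_i)V_{n,i}(\tau)-y_i\bar b_i\big].$$
- **(F2)** $S_n$ is nonincreasing in each tariff.
- **(F3)** If $\tau_i\ge b_i$, buying nothing from $i$ is optimal. So $S_n(\tau)=S_n(b_i,\tau_{-i})\le S_n(\sigma,\tau_{-i})$ for all $\sigma$. In particular, $S_n(b)=0$.

Applying (F1) from $\tau_i$ to $s\tau_i$ and back gives

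$$V_i(s\tau_i,\tau_{-i})\ge sV_i(\tau).\tag{3}$$

Fix $\lambda$, and let $c=\max_{\tau\in\mathcal G}\mathcal L(\tau,\lambda)$ and $\alpha_i=1+\sum_\sigma\lambda_{i,\sigma}$. Number the providers so that $\alpha_1\le\alpha_2\le\cdots$. Draw $\xi_i\in\mathcal K_i$ independently, with probabilities proportional to $\lambda_{i,\sigma}$ (arbitrarily if these all vanish).

A random argument of $S$ or $V$ denotes an expectation, unless we fix a realization. Every random profile $\tau$ on $\mathcal G$ with independent coordinates satisfies

$$\sum_i\Big\{V_i(\xi_i,\tau_{-i})+\alpha_i\big[V_i(\tau)-V_i(\xi_i,\tau_{-i})\big]\Big\}\le c.\tag{4}$$

Taking $\tau=\xi$ gives $0\le V(\xi)\le c$. Admissibility gives $L\ge2k$. We also use $q(L+1)\le\frac1{2k}$ and $(1-\frac1{2k})^k\ge\frac12$. The rest of the proof has five parts.

**Part I: Test profiles.**

A *probe* $\nu$ is a profile of independent random tariffs, independent of $\xi$. For $J\subseteq\mathcal M$, define a random profile $\pi^J(\nu)$ by giving each $i\in J$ an independent *mode*:

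- with probability $qL$ it *discounts* and posts $s\xi_i$;
- with probability $q$ it *probes* and posts $\nu_i$;
- otherwise it *stays* and posts $\xi_i$.

Providers outside $J$ stay. Let $A_i$, $D_i$ and $U_i$ be the expected revenues of $\xi_i$, $s\xi_i$ and $\nu_i$ against $\pi^J_{-i}(\nu)$. The terms of (4) with $i\notin J$ are nonnegative. So for $\nu$ supported on $\mathcal G$,

$$\sum_{i\in J}\Big\{A_i+\alpha_iq\big[L(D_i-A_i)+U_i-A_i\big]\Big\}\le c.$$

We have $A_i,U_i\ge0$, and (3) gives $L(D_i-A_i)\ge-A_i$. Therefore

$$\sum_{i\in J}\alpha_iD_i\le\Big(1+\frac1L\Big)\sum_{i\in J}\alpha_iA_i+\frac c{qL},\tag{5}$$

$$\sum_{i\in J}\alpha_iU_i\le2\sum_{i\in J}\alpha_iA_i+\frac cq.\tag{6}$$

Given the modes and $\xi$, let $\Delta_n\ge0$ be MU $n$'s payoff when all probing providers post $0$, minus its payoff when they post their blocking tariffs. Let $\omega_n$ be the expectation of $\Delta_n$ for $J=\mathcal M$. If all providers of $n$ probe, then $\Delta_n=S_n(0)$. Hence

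$$\omega\triangleq\sum_n\omega_n=S(\pi^{\mathcal M}(0))-S(\pi^{\mathcal M}(b))\ge q^kW^\star.\tag{7}$$

For any $J$, a pattern of modes on $\mathcal M_n$ is at most $(1-q(L+1))^{-k}\le2$ times as likely as it is for $J=\mathcal M$. Thus

$$\mathbb E[\Delta_n]\le2\omega_n\quad\text{for every }J.\tag{8}$$

Write $\omega^{(i)}$ and $B^{(i)}$ for the sums of $\omega_n$ and $B_n$ over the MUs of provider $i$. Then $\sum_i\omega^{(i)}\le k\omega$ and $\sum_iB^{(i)}\le kB$. Our goal is an upper bound on $\omega$.

**Part II: Blocking probes.** We show that if $\nu\ge b$, then

$$A_i\le V_i(\xi)+4kL\,\omega^{(i)}.\tag{9}$$

Fix an MU $n$ of provider $i$. Fix a realization of the modes, of $\xi$, and of the resulting profile $\tau=\pi^{J\setminus\{i\}}(\nu)$. For $j\in\mathcal M_n$, put $o_j=S_n(0,\xi_{-j})-S_n(\xi)\ge0$.

Let $j^*$ be a non-probing provider in $\mathcal M_n$ that receives the largest payment $Y$ from $n$. Then $V_{n,i}(\tau)\le Y$. Set the tariff of $j^*$ to zero and undo all other discounts. By (F1), the MU gains at least $Y-kY/L\ge Y/2$. Now return the probing providers to $\xi$. By (F3), the MU does not lose. Therefore

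$$Y/2\le o_{j^*}+S_n(\xi)-S_n(\tau)\le\sum_{j\in\mathcal M_n}o_j+\Delta_n,$$

where the last step uses (F2) and (F3).

For $J=\mathcal M$, the pattern in which $j$ probes and the rest of $\mathcal M_n$ stay has probability at least $q/2$. On that pattern $\Delta_n\ge o_j$. So $\sum_j\mathbb E[o_j]\le2\omega_n/q$.

If all of $\mathcal M_n$ stay, MU $n$ pays provider $i$ exactly $V_{n,i}(\xi)$. The complementary event is independent of $\xi$ and has probability at most $(k-1)q(L+1)$. By (8), the expected payment is thus at most

$$V_{n,i}(\xi)+4(k-1)(L+1)\omega_n+4\omega_n\le V_{n,i}(\xi)+4kL\omega_n.$$

Summing over the MUs of $i$ proves (9).

**Part III: Arbitrary probes.**

Let $\nu^0$ be supported on $\prod_i\mathcal G_i^0$, and set $\nu^l=2^l(\nu^0+\delta b)$ for $1\le l\le L$. These probes are supported on $\mathcal G$, and $\nu^L\ge b$. A superscript $l$ refers to the probe $\nu^l$.

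Fix $i\in J$. Let $g(\nu)$ be the total expected payoff of $i$'s MUs under $\pi^{J\setminus\{i\}}(\nu)$. Let $\rho_i^l$ be their expected payment to probing providers under $\pi^{J\setminus\{i\}}(\nu^l)$.

Scaling the probes by $0$ in (F1) gives $\rho_i^0\le g(0)-g(\nu^0)$. For $l\ge1$, scaling them by $1/2$ and using $\nu^l/2\ge\nu^{l-1}$ gives $\rho_i^l\le2[g(\nu^{l-1})-g(\nu^l)]$. By (F3) and (8),

$$\sum_{l=0}^{L-1}\rho_i^l\le2[g(0)-g(b)]\le4\omega^{(i)}.\tag{10}$$

Now start from $\pi^{J\setminus\{i\}}(\nu^l)$ and make two moves, applying (F1) to each.

1. Change $\xi_i$ to $s\xi_i$ and $\nu^l$ to $\nu^{l+1}$ simultaneously. The MUs of $i$ gain at least $A_i^l/(L+1)-\rho_i^l-2\delta B^{(i)}\mathbf 1_{l=0}$.
2. Change $s\xi_i$ back to $\xi_i$. They lose at most $D_i^{l+1}/L$.

The net change is $g(\nu^{l+1})-g(\nu^l)\le0$. Hence

$$A_i^l\le\Big(1+\frac1L\Big)\Big[D_i^{l+1}+L\rho_i^l+2L\delta B^{(i)}\mathbf 1_{l=0}\Big].$$

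Put $a_l=\sum_{i\in J}\alpha_iA_i^l$. By (5),

$$a_l\le\Big(1+\frac1L\Big)^2\Big[a_{l+1}+\frac c{qL}+L\sum_{i\in J}\alpha_i\big(\rho_i^l+2\delta B^{(i)}\mathbf 1_{l=0}\big)\Big].$$

Iterate over $l=0,\dots,L-1$, and apply (9) and (10). This gives $a_0\le e^2\big[c/q+\sum_{i\in J}\alpha_ih_i\big]$, where

$$h_i=V_i(\xi)+8kL\omega^{(i)}+2L\delta B^{(i)},\qquad h\triangleq\sum_ih_i\le c+8k^2L\omega+2kL\delta B.$$

The numbers $h_i$ do not depend on $J$ or $\nu^0$. Since $2e^2+1<16$, inequality (6) yields

$$\sum_{i\in J}\alpha_iU_i^0\le16\Big[\frac cq+\sum_{i\in J}\alpha_ih_i\Big].\tag{11}$$

**Part IV: Removing the weights.**

Fix $u\in\{0,1\}$ and a probe $\sigma$ supported on $\prod_i\mathcal G_i^0$. With $[i]=\{1,\dots,i\}$, let $X_i=V_i\big(\sigma_i,\pi_{-i}^{[i-1]}(ub)\big)$. We show that

$$\sum_iX_i\le\bar X\triangleq776kc+2048k^3L\omega+512k^2L\delta B.\tag{12}$$

For $m\ge0$, let $\theta_m=2^m/(4q)$ and $J_m=\{i:\alpha_i\le\theta_m\}$.

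*Large weights.* Let $m\ge1$. Apply (11) with $J=J_m$, where $\nu_i^0$ equals $\sigma_i$ with probability $\frac1{2k}$ and $ub_i$ otherwise.

For $i\in J_m$ we have $[i-1]\subseteq J_m$. So each other provider's law under $\pi^{J_m}(\nu^0)$ is at least $1-\frac1{2k}$ times its law under $\pi^{[i-1]}(ub)$. Each payment to $i$ is nonnegative and depends on at most $k-1$ other providers. Hence $U_i^0\ge X_i/(4k)$. Since $\alpha_i>\theta_m/2$ outside $J_{m-1}$,

$$\sum_{i\in J_m\setminus J_{m-1}}X_i\le\frac{128k}{\theta_m}\Big[\frac cq+\sum_{i\in J_m}\alpha_ih_i\Big].$$

We have $\sum_{m\ge1}1/\theta_m=4q$ and $\sum_{m:\,\theta_m\ge\alpha_i}\alpha_i/\theta_m\le2$. Summing over $m$ gives $\sum_{i\notin J_0}X_i\le512kc+256kh$.

*Small weights.* Let each $i\in J_0$ post $\sigma_i$ with probability $1/(2k\alpha_i)$ and follow $\pi^{J_0}(ub)$ otherwise. All other providers stay. Let $A_i'$ and $X_i'$ be the revenues of $\xi_i$ and $\sigma_i$ against this profile. By (3), the term of $i\in J_0$ in (4) is at least

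$$\Big(1-\frac1{2k}-2q\alpha_i\Big)A_i'+\frac{X_i'}{2k}\ge\frac{X_i'}{2k}.$$

The other terms are nonnegative. Comparing laws as before gives $X_i'\ge(1-\frac1{2k})^{2(k-1)}X_i\ge X_i/4$. So $\sum_{i\in J_0}X_i\le8kc$.

Adding the two cases and substituting the bound on $h$ proves (12).

**Part V: Bounding $\omega$.**

We add the providers to $J$ one at a time. With a dot standing for $\pi_{-i}^{[i-1]}(ub)$,

$$S(\pi^{[i]}(ub))-S(\pi^{[i-1]}(ub))=qL\big[S(s\xi_i,\cdot)-S(\xi_i,\cdot)\big]+q\big[S(ub_i,\cdot)-S(\xi_i,\cdot)\big].$$

By (F1) and (F2), the first bracket lies in $[0,V_i(s\xi_i,\cdot)/L]$. By (F2) and (F3), the second has absolute value at most $S(0,\cdot)-S(b_i,\cdot)$. Applying (F1) along $0,\delta b_i,2\delta b_i,\dots,b_i$ gives

$$S(0,\cdot)-S(b_i,\cdot)\le\delta N_i\bar b_i+\sum_{l=1}^LV_i(2^{-l}b_i,\cdot),$$

where $N_i$ is the number of MUs of provider $i$. Note that $\sum_iN_i\bar b_i=B$.

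Sum over $i$, and apply (12) to $L+1$ probes: an independent copy of $s\xi$, and $2^{-l}b$ for $1\le l\le L$. For both values of $u$, we get

$$\big|S(\pi^{\mathcal M}(ub))-S(\xi)\big|\le q\big[(L+1)\bar X+\delta B\big].$$

By (7) and the definition of $q$,

$$\omega\le3qL\bar X+2q\delta B\le\tfrac38\,\omega+2328\,qkLc+1538\,qk^2L^2\delta B.$$

Consequently,

$$q^kW^\star\le\omega\le2^{12}qkL\,(c+kL\delta B)\le\frac{c+kL\delta B}{2L}.$$

Admissibility says that $k\delta B\le q^kW^\star$. Hence $c\ge Lq^kW^\star=W^\star/\Gamma$. ∎

## Appendix B

**Proof of Lemma 1.** Fix $\tau_{-i}$. Suppose an MU buys $z$ from provider $i$ under $\sigma$, and $z'$ under $\sigma'$. Adding its two optimality inequalities gives

$$\sigma(z)+\sigma'(z')\le\sigma(z')+\sigma'(z).\tag{13}$$

An MU never pays more than the blocking tariff, so $\sigma(z),\sigma'(z')\le\bar b_i$.

For unit prices, (13) shows that lowering the price cannot lower demand. Prices above the blocking price earn nothing. So it suffices to round down to a grid of mesh $\varepsilon/(N\bar z_i)$ between zero and the blocking price.

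For finite $Z_i$, take $0<\gamma<1$ with $N\gamma(\bar b_i+2)\le\varepsilon$. Group the tariffs $\tau_i$ by the vector

$$\big(\lfloor\min\{\tau_i(w),\bar b_i+1\}/\gamma^2\rfloor\big)_{w\in Z_i}.$$

Let $\mathcal K_i$ contain one tariff from each of the finitely many groups, and let $\sigma'$ represent $(1-\gamma)\sigma$.

At each of $z$ and $z'$, one of these two tariffs is at most $\bar b_i$, so they differ there by less than $\gamma^2$. Then (13) gives $\sigma(z')\ge\sigma(z)-2\gamma$. Hence

$$\sigma'(z')\ge(1-\gamma)(\sigma(z)-2\gamma)-\gamma^2\ge\sigma(z)-\gamma(\bar b_i+2).$$

Summing over the MUs completes the proof. ∎

**Proof of Lemma 3.** All revenues lie in $[0,B]$. After exploration, Lemma 2 gives $\sum_{i,\sigma}\lambda_{i,\sigma}r_{i,\sigma}(\tau^t)\le V(\tau^t)-W^\star/\Gamma$. So month $t$ increases $\|\lambda\|_2^2$ by at most $2\eta(V(\tau^t)-W^\star/\Gamma)+\eta^2KB^2$. After month $T$,

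$$0\le\|\lambda\|_2^2\le2\eta\sum_{t=G+1}^T\Big(V(\tau^t)-\frac{W^\star}\Gamma\Big)+\eta\varepsilon(T-G).$$

This proves the revenue bound. It also gives $\|\lambda\|_2^2\le3\eta BT$. For $\sigma\in\mathcal K_i$, the update rule then implies

$$\sum_{t=G+1}^Tr_{i,\sigma}(\tau^t)\le\lambda_{i,\sigma}/\eta\le B\sqrt{3KBT/\varepsilon}.$$

Exploration adds at most $GB$. By Lemma 1, passing from $\mathcal K_i$ to $\mathcal C_i$ adds at most $\varepsilon T$. ∎

**Proof of Theorem 1.** In phase $j$, restart the policy with $\varepsilon_j=B/j$. Consider the first $T'$ months of this phase. By Lemma 3, each provider's regret and the revenue shortfall from $T'W^\star/\Gamma$ are both at most $2\varepsilon_jT'+E_j$. The constant $E_j$ depends only on the policy's inputs.

Let phase $j$ last at least $j(E_1+\dots+E_{j+1})/B$ months. At any time $T$ in phase $j+1$, the constants accumulated so far total at most $BT/j$. The remaining terms total $o(T)$, since $\varepsilon_j\to0$. This proves the regret and revenue claims.

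Finally, $L$ is admissible when

$$L\ge\log_2(kH)+k\log_2(2^{14}k^3)+2k\log_2L.$$

Since $2k\log_2L\le L/2+2k\log_2(4k)$, some $L=O(\log H+k\log2k)$ is admissible. ∎

## Appendix C

**Proof of Theorem 2.** The proof has three parts.

**Part I: From payoff functions to valuations.**

Let $\tilde S$ be continuous, convex and nonincreasing on $[0,1]^k$, with $\tilde S(\mathbf 1)=0$. Suppose it has subgradients $-d(p)$ with $d(p)\in[0,\bar z]^k$. Define

$$v(z)=\min_{p'\in[0,1]^k}\big[\tilde S(p')+p'\cdot z\big],\qquad z\in[0,\bar z]^k.$$

Then $v$ is continuous and concave, $v(0)=0$, and the unit price $1$ is blocking.

Given prices $p\ge0$, let $\hat p_i=\min\{p_i,1\}$. Every bundle yields payoff at most $\tilde S(\hat p)$. The bundle $z_i=d_i(\hat p)\mathbf 1_{p_i\le1}$ attains this payoff, because for all $p'\in[0,1]^k$,

$$\tilde S(p')\ge\tilde S(\hat p)-d(\hat p)\cdot(p'-\hat p)\ge\tilde S(\hat p)-z\cdot(p'-\hat p).$$

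We may therefore specify an MU by $\tilde S$ and let it buy this bundle.

**Part II: The market.**

Let $\ell$ be sufficiently large in terms of $k$. Put $\kappa=1/(8\ell^2)$ and $\zeta=\ell^{-2k}$. Let $\delta_i=e^{-\ell}$ for $i<k$, and $\delta_k=1/2$. Define

$$x_i=-\ln\big(\delta_i+(1-\delta_i)\hat p_i\big)\in[0,\ell],\qquad f(y,x)=\kappa\big[16y+x(y^2+\zeta)\big].$$

Set $y_1=x_1$ and $y_i=f(y_{i-1},x_i)$. *MU 1* has payoff $y_k$, which is a polynomial $F(x_1,\dots,x_k)$.

On $[0,\ell]^2$, direct differentiation gives

$$f_x,f_y>0,\qquad f_x+f_y\le\tfrac12,\qquad f_{xx}=0\le f_{yy},\qquad0\le f_{xy}=2\kappa y\le\tfrac12\sqrt{f_xf_y}.$$

In particular, each $y_i$ lies in $[0,\ell]$, and $0\le\partial_iF\le1$.

To check convexity in prices, differentiate along a line in $[0,1]^k$. We have $x_i''=(x_i')^2$. If $y''\ge(y')^2$ and $x''\ge(x')^2$, then $w=f(y,x)$ satisfies

$$w''\ge f_y(y')^2+f_x(x')^2-\sqrt{f_xf_y}\,|x'y'|\ge\tfrac12\big[f_y(y')^2+f_x(x')^2\big]\ge(w')^2.$$

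The last step is Cauchy–Schwarz with $f_x+f_y\le\frac12$. By induction, $y_k$ is convex in prices. MU 1 pays provider $i$

$$\partial_iF(x)\,\big(1-\delta_ie^{x_i}\big)\,\mathbf 1_{p_i\le1}.\tag{14}$$

Suppose $x_i\ge\ell/2$ for all $i<k$. Then $y_1/\ell\ge1/2$, and $y_i/\ell\ge(y_{i-1}/\ell)^2/16$ for $1<i<k$. So in this region

$$\partial_kF=\kappa(y_{k-1}^2+\zeta)\ge5\beta\tag{15}$$

for some $\beta\in(0,1)$ that depends only on $k$.

*MU 2* has the convex payoff

$$\beta\Big[-\ln\big(e^{-\ell}+(1-e^{-\ell})\hat p_k\big)-1-\frac{\ell e^\ell}{2k}\sum_{i<k}\hat p_i\Big]^+,$$

and buys nothing unless the bracket is positive. When it buys, we have $p_k<1/e$ and $p_i<2ke^{-\ell}$ for all $i<k$, so (15) holds. It pays provider $k$ at most $\beta$.

Take $p_k=0$ and $p_i=e^{-\ell}$ for $i<k$. Then MU 2 buys and pays $\beta\ell(k-1)/(2k)$ in total. Hence

$$\beta\ell/4\le V^\star\le W^\star\le2\ell.$$

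Part I applies to both MUs with $\bar z=\ell e^\ell$. So $B=2k\ell e^\ell$ and $\ln H=\ell+O_k(1)$.

**Part III: No-regret sequences.**

Fix $\ell$ and a no-regret sequence. Call a nonnegative quantity *negligible* if its time average tends to zero. We show that every $x_i$ is negligible, by considering a switch to the fixed price $1$.

The derivative $\partial_kF\ge\kappa\zeta$ does not depend on $p_k$. If MU 2 is not buying, (14) shows that the switch gains provider $k$ at least $\kappa\zeta x_k/2$. If MU 2 is buying, (14) and (15) show that it gains at least

$$5\beta\Big(\frac12-\frac1{e+1}\Big)-\beta>\frac\beta7.$$

So $x_k$ and the indicator that MU 2 buys are both negligible.

Now let $i<k$, and suppose $x_{i+1},\dots,x_k$ are negligible. Uniformly on $[0,\ell]^k$,

$$\partial_iF=\varphi_i+O_{k,\ell}\Big(\sum_{j>i}x_j\Big),$$

where $\varphi_1=(16\kappa)^{k-1}$ and $\varphi_i=(16\kappa)^{k-i}\kappa(y_{i-1}^2+\zeta)$ for $i>1$. The quantity $\varphi_i$ does not depend on $p_i$ and is bounded away from zero. By (14), the switch gains provider $i$ at least $\varphi_i\delta_ix_i$, minus negligible terms. So $x_i$ is negligible.

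MU 2's contribution to welfare is negligible. MU 1 contributes at most $F(x)+\sum_i\partial_iF(x)$, whose time average tends to

$$\sum_i\partial_iF(0)\le(16\kappa)^{k-1}+k\zeta\le(2^{k-1}+k)\,\ell^{2-2k}.$$

Comparing this with $V^\star\ge\beta\ell/4$ proves the theorem. ∎

**Proof of Proposition 1.** Let $\bar p\ge2$. Take one MU with valuation

$$v(z)=\int_0^{\min_iz_i}(w+\bar p^{-a})^{-1/a}\,dw,\qquad z\in[0,1-\bar p^{-a}]^k.$$

At total price $P=\sum_ip_i$, it buys $D(P)=[\min\{1,P^{-a}\}-\bar p^{-a}]^+$ units from each provider. The price $\bar p$ is blocking, and $\frac12\le V^\star\le W^\star\le\frac a{a-1}$. So $H=\Theta_{a,k}(\bar p)$.

In a correlated equilibrium, provider $i$ does not gain by adding a constant to its price. Its revenue $p_iD(P)$ is Lipschitz in $p_i$, uniformly in the other prices. Let the constant decrease to zero. Dominated convergence gives $\mathbb E[D(P)+p_iD'_+(P)]\le0$, where $D'_+$ is the right derivative. Summing over $i$,

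$$k\,\mathbb E[D]\le a\,\mathbb E\big[P^{-a}\mathbf 1_{1\le P<\bar p}\big]\le a\,\mathbb E[D]+a\bar p^{-a}.$$

Thus $\mathbb E[D]\le\frac a{k-a}\bar p^{-a}$. Welfare is at most $\frac a{a-1}D^{1-1/a}$. By Jensen's inequality, its expectation is $O_{a,k}(\bar p^{1-a})$, which is $O_{a,k}(V^\star/H^{a-1})$. ∎
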